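# The Chvátal Rank of Lifted Cycle Inequalities for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Fischetti proved that the lifted cycle inequalities for the asymmetric traveling salesman (ATS) polytope have unbounded Chvátal rank. We determine the order of growth. Let the defining cycle have $k$ of the $n$ nodes, $4\le k\le n-1$, and let rank be measured from the degree and subtour elimination inequalities. (i) The largest rank of a lifted cycle inequality lies between $\lfloor k/2\rfloor$ and $k$. (ii) Every curtain inequality has rank exactly $\lfloor k/2\rfloor$. (iii) As $k$ grows, all but an exponentially small fraction of the maximal 2-liftable chord sets force rank at least $k/25$, however the lifting is completed. The upper bound in (i) follows from a general result: an inequality with nonnegative integer coefficients and integer right-hand side $\alpha_0$ that is valid for the monotone ATS polytope has rank at most $\alpha_0+1$.

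## 1 Introduction

The Chvátal rank of a facet is the number of rounds of cutting planes needed to obtain it from a given relaxation. Chvátal, Cook and Hartmann [3] showed that the standard relaxations of the symmetric and the asymmetric traveling salesman problem have unbounded rank, at least $\lfloor n/8\rfloor$ in the symmetric case. Cook and Dash [4] extended the latter bound to Chvátal cuts combined with semidefinite matrix cuts. These results do not give the rank of any of the classical families of ATS facets.

One such family consists of the lifted cycle inequalities of Grötschel and Padberg [9]. Balas and Fischetti [2, Theorem 5.1] proved that its rank is unbounded, and described explicit members of unbounded rank, the curtain inequalities. Their proof counts the subtour elimination constraints that a derivation must use. It states no rate, and for a cycle of length $k$ the count yields a lower bound of order $k/\log k$. On the other side, the quadratic bound of Del Pia [6] for polytopes in the 0-1 cube gives rank $O(k^4)$. The bound of Eisenbrand and Schulz [8] in terms of the dimension and the 1-norm of an inequality gives $O(k^2)$.

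We prove the following for $4\le k\le n-1$, with rank as defined below.

- (i) Every lifted cycle inequality has rank at most $k$, and some have rank at least $\lfloor k/2\rfloor$. The largest rank is therefore $\Theta(k)$.
- (ii) The curtain inequalities, and all the inequalities used in the proof of [2, Theorem 5.1], have rank exactly $\lfloor k/2\rfloor$.
- (iii) For large $k$, almost every maximal pattern of chords with coefficient 2 forces rank at least $k/25$.

We do not determine the leading constant in (i).

Let $G=(N,A)$ be the complete digraph on $n$ nodes. We write $\gamma(S)$ for the set of arcs with both ends in $S$, $\delta^+(i)$ and $\delta^-(i)$ for the sets of arcs leaving and entering $i$, and $x(H):=\sum_{e\in H}x_e$. Let $\tilde L$ be the set of $x\in\mathbb R^A_+$ satisfying the *degree inequalities* and the *subtour elimination constraints* (SECs),

$$x(\delta^+(i))\le 1,\quad x(\delta^-(i))\le 1\quad(i\in N),\qquad x(\gamma(S))\le |S|-1\quad(2\le |S|\le n-1).$$

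Let $L$ be the face of $\tilde L$ on which all degree inequalities are tight. The integer hull of $L$ is the ATS polytope $P$, and that of $\tilde L$ is the monotone ATS polytope $\tilde P$. Each has the same dimension as its relaxation [9]. A *path system* is the arc set of a collection of node-disjoint directed paths. Its incidence vector lies in $\tilde P$.

The *Chvátal closure* $K'$ of a rational polytope $K$ is defined by the cuts $cx\le\lfloor\max_{y\in K}cy\rfloor$ for all integer vectors $c$. Put $K^{(0)}:=K$ and $K^{(t+1)}:=(K^{(t)})'$. The *rank relative to $K$* of an inequality is the least $t$ for which it is valid for $K^{(t)}$. As in [2], *rank* without qualification means rank relative to $\tilde L$. We use three standard facts (see [13, Chapter 23]).

- (F1) Finitely many of the cuts suffice to define $K'$.
- (F2) If $\Phi$ is a face of $K$, then $\Phi^{(t)}=K^{(t)}\cap\Phi$.
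- (F3) If $\varphi$ is an affine map with integer coefficients and $\varphi(K_1)\subseteq K_2$, then $\varphi(K_1')\subseteq K_2'$.

By (F3), rank relative to $L$ never exceeds rank relative to $\tilde L$.

Throughout, $C$ is a directed cycle through the nodes $i_1,\dots,i_k$, where $4\le k\le n-1$ and indices are taken modulo $k$. Its *chords* are the arcs outside $C$ that join two of its nodes. Start from $x(C)\le k-1$, take the chords in some order, and give each in turn the largest coefficient that keeps the inequality valid for $\tilde P$. The result is a *lifted cycle inequality*

$$\alpha x\le k-1 .$$

Its coefficients lie in $\{0,1,2\}$, and we call a chord with coefficient $j$ a *$j$-chord*. A chord set is *2-liftable* if all its members are 2-chords of one lifted cycle inequality. A chord $(i_a,i_{a+2})$ is *short*. A short 2-chord is a *shortcut* of the inequality, and it *skips* the node $i_{a+1}$.

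It is convenient to draw a convex $2k$-gon with vertices $i_1^-,i_1^+,\dots,i_k^-,i_k^+$ in this order, and to represent the arc $(i,j)$ by the segment $i^+j^-$. The sides are then alternately *node sides* $i^-i^+$ and arcs of $C$. The chords are the diagonals joining vertices of opposite sign. Two chords *cross* if these diagonals meet inside the polygon. A *noose* is a convex polygon whose sides are alternately arcs of $C$ and chords. These notions agree with those of [2].

**Theorem 1.1** (Grötschel and Padberg [9]; Balas and Fischetti [1, 2])

*(a) Every lifted cycle inequality defines a facet of $\tilde P$, and also of $P$ if $k\le n-3$.*

*(b) A chord set $H$ is 2-liftable if and only if no two of its members cross and $C\cup H$ contains no noose.*

*(c) Every chord incident with a skipped node has coefficient 0.*

Section 2 bounds the rank from below by the number of shortcuts. Section 3 shows that this bound is exact for the curtain inequalities. Section 4 proves the general upper bound. Section 5 shows that almost all maximal 2-liftable sets contain linearly many short chords.

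## 2 Lifted Cycle Inequalities of Linear Rank

We begin by showing that each shortcut costs one round of cuts.

**Theorem 2.1** *Let $\alpha x\le k-1$ be a lifted cycle inequality with $m\ge2$ shortcuts.*

*(a) Its rank is at least $m$.*

*(b) If $k\le n-3$, its rank relative to $L$ is at least $\min\{m,\lfloor (n-k+m)/2\rfloor\}$, which exceeds $m/2$.*

The proof embeds in the relaxation the half-integer points of a cube, the device used in [3]. To gain the last round we need the following criterion. It is a form of a result of Hartmann, Queyranne and Wang [10], and we include its short proof.

**Lemma 2.2** *Let $K$ be a rational polytope with the same dimension as its integer hull. Let $\alpha x\le\alpha_0$ have integer coefficients and define a facet of that hull, and suppose $\alpha z=\alpha_0-1$ for some integer $z\in K$. If $K^{(t)}$ contains a point $x^*$ with $\alpha x^*\ge\alpha_0+1$, then the inequality has rank at least $t+2$ relative to $K$.*

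**Proof.** Suppose the inequality is valid for $K^{(t+1)}$. Then it defines a facet of $K^{(t+1)}$. By (F1), this facet is also defined by a cut $cx\le c_0$ with $c$ integer and $c_0=\lfloor\max\{cx:x\in K^{(t)}\}\rfloor$. Hence $cx-c_0=\mu(\alpha x-\alpha_0)$ on the affine hull of $K$, for some $\mu>0$. Evaluating at $z$ shows that $\mu$ is an integer. Thus $cx^*\ge c_0+1$, contrary to the definition of $c_0$. $\square$

**Proof of Theorem 2.1.** Let the shortcuts be $(u_j,v_j)$, with skipped nodes $w_j$, $j=1,\dots,m$. By Theorem 1.1(c), no skipped node is an end of a shortcut. So no two skipped nodes are adjacent on $C$, and the shortcuts can be taken independently. Here *taking* shortcut $j$ means replacing $(u_j,w_j),(w_j,v_j)$ by $(u_j,v_j)$.

For (a), put $K:=\tilde L$ and $h:=m$. For $z\in\{0,1\}^h$, let $x(z)$ be the incidence vector of the cycle obtained from $C$ by taking the shortcuts $j$ with $z_j=1$.

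For (b), put $K:=L$ and let $h$ be the stated minimum. Since $n-k\ge3$, we have $h\ge2$ and $h>m/2$. The nodes outside $C$, together with $w_{h+1},\dots,w_m$, number $n-k+m-h\ge h$. Arrange them in a directed cycle $D$ and choose distinct arcs $e_1,\dots,e_h$ of $D$. For $z\in\{0,1\}^h$, let $x(z)$ be the incidence vector of the following two cycles, which partition $N$:

- the cycle obtained from $C$ by taking all shortcuts $j>h$, and those $j\le h$ with $z_j=1$;
- the cycle obtained from $D$ by inserting $w_j$ into $e_j$ for each $j\le h$ with $z_j=1$.

In both cases $z\mapsto x(z)$ is the restriction of an affine map $y\mapsto x(y)$ with integer coefficients, and $\alpha x(y)=k$ for all $y$. Let $Y_q$ be the set of $y\in\{0,\frac12,1\}^h$ with at least $q$ coordinates equal to $\frac12$. We claim that

$$x(y)\in K^{(t)}\qquad\text{for all } t\ge 0 \text{ and } y\in Y_{t+2}.\tag{1}$$

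Let $t=0$, and let $y$ have $q\ge2$ fractional coordinates. Then $x(y)$ is the average of $x(z)$ over the $2^q$ roundings $z$ of $y$, so only the SECs need checking. The SEC of a set $S$ holds for $x(z)$ unless $S$ is the node set of a cycle of $x(z)$. Suppose this happens for some rounding $z$. Changing one coordinate of $z$ has one of two effects within $\gamma(S)$: two arcs are replaced by one, or one arc is removed. So if $z'$ differs from $z$ in $d$ coordinates, $x(z')$ has exactly $|S|-d$ arcs in $\gamma(S)$. The average over all roundings is $|S|-q/2\le|S|-1$, as required.

Now assume (1) for $t$. Let $y\in Y_{t+3}$ and let $c$ be an integer vector. If $cx(y)$ is an integer, then $x(y)$ satisfies the cut derived from $c$, because $x(y)\in K^{(t)}$. Otherwise $cx(y)$ is half an odd integer, and some coordinate $y_j=\frac12$ has an odd coefficient in the affine function $y\mapsto cx(y)$. Rounding $y_j$ in the appropriate direction gives $y'\in Y_{t+2}$ for which $cx(y')$ is an integer larger than $cx(y)$. Since $x(y')\in K^{(t)}$, the point $x(y)$ again satisfies the cut. This proves (1).

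Thus $x^*:=x(\frac12,\dots,\frac12)$ lies in $K^{(h-2)}$ and has $\alpha x^*=k$. Deleting two arcs from $C$ leaves two paths of total value $k-2$. In case (b) they can be joined into a tour of the same value through the nodes outside $C$. By Theorem 1.1(a) and Lemma 2.2, the rank relative to $K$ is at least $h$. $\square$

In the nontrivial case of the induction step, $x(y)$ is the midpoint of two points at which $cx$ is an integer. Hence (1) also holds for split closures, as in the argument of Cornuéjols and Li [5] for the cube. So at least $m-1$ rounds of split cuts are needed to derive the inequality from $\tilde L$.

Now put $m:=\lfloor k/2\rfloor$ and

$$H_k:=\{(i_1,i_3),(i_3,i_5),\dots,(i_{2m-1},i_{2m+1})\}.$$

**Corollary 2.3** *For every $k$ with $4\le k\le n-1$, some lifted cycle inequality on $k$ nodes has rank at least $\lfloor k/2\rfloor$.*

**Proof.** No two chords of $H_k$ cross. A noose needs two arcs of $C$ that meet chords at both ends. But no chord of $H_k$ meets a node of even index, and at most one arc of $C$ avoids these nodes. So $H_k$ is 2-liftable, and Theorem 2.1 applies. $\square$

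## 3 The Exact Rank of the Curtain Inequalities

We now identify a large class for which Theorem 2.1(a) holds with equality. We call $i_a$ *odd* if $a\in\{1,\dots,k\}$ is odd.

**Theorem 3.1** *Let $\alpha x\le k-1$ be a lifted cycle inequality in which all members of $H_k$ are 2-chords. If $k$ is odd, assume in addition that*

*(i) no 2-chord leaves $i_k$ or enters $i_1$, or*

*(ii) all chords leaving $i_k$ have coefficient 0.*

*Then the inequality has rank exactly $\lfloor k/2\rfloor$.*

**Proof.** Let $m:=\lfloor k/2\rfloor$. By Theorem 2.1 it suffices to prove that the rank is at most $m$. By Theorem 1.1(c), every chord with a positive coefficient joins two odd nodes. Let $U$ be the set of the $m$ tails of $H_k$. Under our assumptions every 2-chord has its tail in $U$.

(a) *The face $\alpha x=k$.* Add the outdegree inequalities of the tails of $H_k$ and the indegree inequalities of its heads. If $k$ is odd, add further:

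- in case (i), half the outdegree inequality of $i_k$ and half the indegree inequality of $i_1$;
- in case (ii), the indegree inequality of $i_1$.

The result is an inequality $\beta x\le k$ with $\beta\ge0$. It has $\beta_e=1$ on $C$, $\beta_e=2$ on the 2-chords, and $\beta_e\ge\frac32$ on the 1-chords. Hence $\beta\ge\alpha$, and

$$\Phi:=\{x\in\tilde L:\alpha x=k\}$$

is a face of $\tilde L$. Every $x\in\Phi$ satisfies with equality the degree inequalities just used, and vanishes wherever $\beta_e>\alpha_e$. In particular it vanishes on the 1-chords, and on the arcs of coefficient 0 that leave a tail or enter a head of $H_k$.

(b) *Some $(u,v)\in H_k$ is the only 2-chord leaving $u$.* If there is no 2-chord $(i_a,i_b)$ with $a\ge1$ and $a+4\le b\le k$, take $u=i_1$. Otherwise choose such a chord with $b-a$ smallest, and take $u=i_{a+2}\in U$. A 2-chord $(u,i_c)$ does not cross $(i_a,i_b)$, and $c$ is odd, so $a+4\le c\le b$. The minimality of $b-a$ then forces $c=a+4$.

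Let $w$ be the node skipped by $(u,v)$, and write $U\setminus\{u\}=\{t_1,\dots,t_{m-1}\}$. For an arc set $F$, let $\Phi_F$ be the face of $\Phi$ on which $x_e=1$ for all $e\in F$.

(c) *If $F$ consists of one arc leaving each of $t_1,\dots,t_{m-1}$, then $\Phi_F=\emptyset$.* We use the following observation. Suppose $0\le x\le1$, the support of $x$ consists of node-disjoint directed paths and cycles, and $x(Z)\le|Z|-1$ for each of these cycles $Z$. Then $x\in\tilde P$. Indeed, the cycle constraints have disjoint supports, so together with the bounds they define an integral polytope whose vertices are path systems.

Suppose $x\in\Phi_F$. We may set $x_e:=0$ wherever $\alpha_e=0$, since by (a) this affects no arc of $F$. The support of $x$ is then contained in $C\cup F\cup\{(u,v)\}$. An arc of $F$ shares its tail or head with no other arc of the support. Hence the support without $(u,v)$ consists of node-disjoint paths and cycles. If $x_{uv}=0$, the observation gives $x\in\tilde P$, contradicting $\alpha x=k$.

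So $x_{uv}>0$, and no arc of $F$ enters $v$. The degree equations at $u$ and $v$ give

$$x_{uw}=x_{wv}=1-x_{uv}=:\theta.$$

Obtain $\hat x$ from $x$ by setting $\hat x_{uv}:=0$, $\hat x_{uw}:=1$ and $\hat x_{wv}:=\frac12$. Then $\alpha\hat x=k-\frac12$, and the support of $\hat x$ consists of node-disjoint paths and cycles. A cycle that avoids $w$ satisfies its constraint because $x$ does.

A cycle $Z$ through $w$ consists of $(u,w)$, $(w,v)$ and a path $R$ from $v$ to $u$. Put $\eta:=|R|-x(R)$. For the point $x$, the SEC of the node set of $R$ gives $\eta\ge1-\theta$, and that of the node set of $Z$ gives $\eta\ge\theta$. Thus $\eta\ge\frac12$ and

$$\hat x(Z)=|R|-\eta+\tfrac32\le|R|+1=|Z|-1 .$$

By the observation $\hat x\in\tilde P$, contradicting $\alpha\hat x>k-1$.

(d) *Conclusion.* We show by downward induction on $j$ that $\Phi_F^{(m-1-j)}=\emptyset$ whenever $F$ consists of one arc leaving each of $t_1,\dots,t_j$. For $j=m-1$ this is (c).

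Let $j<m-1$, and let $e$ be any arc leaving $t_{j+1}$. By (F2) and the induction hypothesis, no point of the polytope $\Phi_F^{(m-2-j)}$ has $x_e=1$. So $x_e\le0$ is valid for $\Phi_F^{(m-1-j)}$. Since $x(\delta^+(t_{j+1}))=1$ on $\Phi$, that polytope is empty.

For $j=0$ we obtain $\tilde L^{(m-1)}\cap\Phi=\emptyset$. Thus the maximum of $\alpha x$ over $\tilde L^{(m-1)}$ is less than $k$, and one more round gives $\alpha x\le k-1$. $\square$

For even $k$, the theorem covers all inequalities in the proof of Theorem 5.1 of [2], as well as those of Theorems 5.2 and 5.5 and Corollary 5.6 there. The curtain inequalities with $k\equiv1\pmod 4$ [2, Theorem 5.3] satisfy (i). Those with $k\equiv3\pmod4$ [2, Theorem 5.4] satisfy (ii). Together with Theorem 2.1(b), this gives:

**Corollary 3.2** *Every curtain inequality on $k\le n-1$ nodes has rank exactly $\lfloor k/2\rfloor$. If $n-k\ge\max\{3,\lfloor k/2\rfloor\}$, its rank relative to $L$ is also exactly $\lfloor k/2\rfloor$.*

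In the same way, for $n\ge9$ and $k=2\lfloor n/3\rfloor$, any lifting that starts with $H_k$ gives a facet of $P$ whose rank relative to $L$ is exactly $\lfloor n/3\rfloor$.

## 4 A Linear Upper Bound

The argument of Section 3 depends on the bound $\alpha x\le k$ over $\tilde L$. This bound fails for some lifted cycle inequalities [2, Section 4]. The next result needs no information on the pattern of the coefficients.

**Theorem 4.1** *Let $\alpha\in\mathbb Z^A_+$ and $\alpha_0\in\mathbb Z$. If $\alpha x\le\alpha_0$ is valid for $\tilde P$, then its rank is at most $\alpha_0+1$.*

We use induction over faces, as in [8], and fix variables only at 1, as Cook and Dash [4] do for matrix cuts. For $F\subseteq A$ put

$$K_F:=\{x\in\tilde L:x_e=1\text{ for all }e\in F\},\qquad r(F):=\alpha_0-\alpha(F).$$

If $K_F\neq\emptyset$, then $F$ is a tour or a path system, so $r(F)\ge0$.

In the induction, fixing an arc will cost one round, and lowering the right-hand side by one unit will cost two. We therefore need the excess over $\alpha_0$ to be at most $r(F)/2$. The next lemma shows that a single round achieves this.

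The lemma is a polyhedral version of the $\frac23$-approximation for the maximum ATS problem, a ratio first obtained by Kaplan, Lewenstein, Shafrir and Sviridenko [11]. The matching construction and the decomposition into three path systems follow Paluch, Elbassioni and van Zuylen [12].

**Lemma 4.2** *Under the assumptions of Theorem 4.1, $\alpha x\le\alpha_0+\frac12r(F)$ for all $F\subseteq A$ and all $x\in K_F'$.*

**Proof.** We may assume that $K_F\ne\emptyset$ and that $F$ is not a tour. Then $F$ partitions $N$ into $p$ paths, some of which may be single nodes. Let $x\in K_F$. By the degree inequalities, every arc outside $F$ with $x_e>0$ leads from the last node of a path to the first node of a path. By the SECs these two paths differ, unless $p=1$. If $p\le2$, the support of $x$ is therefore contained in a tour, and $\alpha x\le\alpha_0$.

Let $p\ge3$. Contract each path to one node, and write $x_{ij}$ and $\alpha_{ij}$ for the data of the arc from the end of path $i$ to the start of path $j$. In the contracted digraph, the points of $K_F$ satisfy the degree inequalities. They also satisfy $x_{ij}+x_{ji}\le1$, by the SEC of the union of two paths. Any path system of the contracted digraph forms a path system of $G$ together with $F$, so its weight is at most $r(F)$.

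(a) *Reduction to matchings.* Form an undirected graph with vertices $i^+,i^-$ for each contracted node $i$, and a vertex $[i,j]$ for each ordered pair of distinct nodes. Its edges, their weights, and an affine map $\varphi$ into its edge space are as follows.

| Edge | Weight | Coordinate of $\varphi(x)$ |
|---|---|---|
| $i^+$ to $[i,j]$ | $\alpha_{ij}/2$ | $x_{ij}$ |
| $i^-$ to $[i,j]$ | $\alpha_{ji}/2$ | $x_{ji}$ |
| $[i,j]$ to $[j,i]$ | $0$ | $1-x_{ij}-x_{ji}$ |

For $x\in K_F$, the vector $\varphi(x)$ is a fractional matching of weight $\alpha x-\alpha(F)$, with degree exactly 1 at every $[i,j]$. By Edmonds' theorem [7], the Chvátal closure of the fractional matching polytope is the convex hull of the matchings. So by (F3), for $x\in K_F'$ the vector $\varphi(x)$ is a convex combination of matchings that cover every $[i,j]$. It suffices to show that each such matching $M$ has weight at most $\frac32r(F)$.

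(b) *The structure of $M$.* Call a pair $\{i,j\}$ a *link* if $M$ does not match $[i,j]$ to $[j,i]$. In that case $M$ matches $[i,j]$ to a copy of $i$ and $[j,i]$ to a copy of $j$.

- If these copies are $i^+$ and $j^-$, we regard the link as the *one-way arc* $(i,j)$. It contributes $\alpha_{ij}$ to the weight of $M$. The case of $i^-$ and $j^+$ is symmetric.
- If the copies have the same sign, the link is *two-way*. It contributes $(\alpha_{ij}+\alpha_{ji})/2$.

The links form a simple graph of maximum degree at most 2. At most one one-way arc leaves each node, and at most one enters it. On a cycle of links both copies of every node are used, so the cycle has as many $(+,+)$ links as $(-,-)$ links. Its number of two-way links is therefore even.

(c) *Three path systems.* Fix a direction of traversal on a component of the graph of links, and define:

- $S_1$: the forward one-way arcs, and all two-way links oriented forward;
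- $S_2$: the backward one-way arcs, and all two-way links oriented backward;
- $S_3$: all one-way arcs.

The sum of their weights is twice the contribution of the component to $M$. Each of them is a path system unless it is a directed cycle through the whole component. That can occur only in the three cases below, up to reversing the traversal. In each we redistribute the arcs so that all three sets become path systems.

*Case 1: all links are forward one-way arcs.* Then $S_1=S_3$ is a cycle of length at least 3 and $S_2=\emptyset$. Move one arc of $S_1$ and a different arc of $S_3$ to $S_2$.

*Case 2: all links are two-way.* The cycle has length at least 4 and $S_3=\emptyset$. Move two node-disjoint arcs, one from $S_1$ and one from $S_2$, to $S_3$.

*Case 3: both kinds of link occur, and all one-way arcs are forward.* Only $S_1$ is a cycle. Move one forward two-way link from $S_1$ to $S_3$. This closes no cycle in $S_3$, because there is a second two-way link.

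Taking unions over the components gives three path systems whose total weight is twice that of $M$. Each weighs at most $r(F)$, so $M$ weighs at most $\frac32r(F)$. $\square$

**Proof of Theorem 4.1.** We may assume $\alpha\ne0$, so that $\alpha_0\ge1$. We prove the following statement by induction on $t$. For every $F\subseteq A$ and all integers $g,t\ge1$,

$$t\ge r(F)-2g+2\quad\Longrightarrow\quad\alpha x<\alpha_0+g\ \text{ for all }x\in K_F^{(t)}.\tag{2}$$

Assume $K_F\neq\emptyset$. If $r(F)<2g$, the conclusion follows from Lemma 4.2. This settles $t=1$.

Let $t\ge2$, and let the hypothesis of (2) hold. We first note that $\alpha x\le\alpha_0+g$ is valid for $K_F^{(t-1)}$. For $t=2$ we have $r(F)\le2g$, and this is Lemma 4.2 again. For $t\ge3$, statement (2) with $g+1$ and $t-2$ gives $\alpha x<\alpha_0+g+1$ on $K_F^{(t-2)}$, and we round down. Hence

$$\Psi:=\{x\in K_F^{(t-1)}:\alpha x=\alpha_0+g\}$$

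is a face of $K_F^{(t-1)}$, possibly empty.

Let $e\notin F$ be an arc with $\alpha_e>0$. Then $r(F\cup\{e\})\le r(F)-1$, so the induction hypothesis gives $\alpha x<\alpha_0+g$ on

$$K_{F\cup\{e\}}^{(t-1)}=\{x\in K_F^{(t-1)}:x_e=1\}.$$

Therefore $x_e<1$ throughout $\Psi$, and $x_e=0$ throughout $\Psi'$. As this holds for every such $e$, a point of $\Psi'$ would have $\alpha x=\alpha(F)\le\alpha_0$. So $\Psi'=\emptyset$. By (F2), $K_F^{(t)}$ does not meet $\Psi$, which proves (2).

Finally take $F=\emptyset$, $g=1$ and $t=\alpha_0$. Then $\alpha x<\alpha_0+1$ on $\tilde L^{(\alpha_0)}$, and one more round completes the proof. $\square$

Applying Theorem 4.1 with $\alpha_0=k-1$, and Theorem 2.1 to a lifting that starts with $H_k$, we obtain our main result.

**Corollary 4.3** *For $4\le k\le n-1$, the largest rank of a lifted cycle inequality on $k$ nodes is at least $\lfloor k/2\rfloor$ and at most $k$. For $4\le k\le n-3$, the largest rank relative to $L$ is greater than $\frac12\lfloor k/2\rfloor$ and at most $k$.*

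## 5 Typical Maximal 2-Liftable Chord Sets

The set $H_k$ is very special. We close by showing that linear rank is nevertheless the rule among the inclusionwise maximal 2-liftable sets. These are the sets of 2-chords of the maximally 2-lifted cycle inequalities of [2].

**Theorem 5.1** *For all sufficiently large $k$, all but a fraction $(497/499)^k$ of the maximal 2-liftable chord sets of $C$ contain at least $k/25$ short chords. Every lifted cycle inequality whose 2-chords form such a set has rank between $k/25$ and $k$.*

**Proof.** The second assertion follows from Theorems 2.1 and 4.1. To prove the first, we describe the maximal sets and count them.

(a) *Structure.* A set $H$ of noncrossing chords dissects the $2k$-gon into cells. Traverse a cell in the cyclic order of its vertices. Call a side *positive* if it leads from a $+$ vertex to a $-$ vertex, and *negative* otherwise. The two kinds alternate. A positive side is an arc of $C$ or a chord, and a negative side is a node side or a chord. A cell fails to be a noose exactly when it has a *witness*, by which we mean a node side or a positive chord.

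A chord through the interior of a noose splits it into two polygons, and the one in which the chord is negative is again a noose. So by Theorem 1.1(b), $H$ is 2-liftable exactly when every cell has a witness.

Suppose $H$ is 2-liftable and some cell has at least six sides. Choose three consecutive sides of it, positive, negative and positive, that include a witness, and cut them off by a new chord. The resulting quadrilateral keeps its witness. The new chord is positive in the other new cell, and so is a witness there. Thus $H$ is not maximal. Conversely, no chord can be added inside a quadrilateral. The maximal 2-liftable sets are therefore the dissections into quadrilaterals in which no cell is a noose.

(b) *Generating functions.* Consider a stretch of the boundary whose ends have opposite signs. Close it by a base chord, and dissect it into quadrilaterals none of which is a noose. A stretch consisting of one side has a single, *trivial*, dissection. Give a dissection the weight $s^jy^q$, where $j$ is the number of node sides of the stretch and $q$ is the number of cells containing three consecutive sides of the form arc of $C$, node side, arc of $C$. The fourth side of such a cell is a short chord.

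Let $X(s,y)$ be the generating function for stretches that begin and end with a node side. Let $1+W(s,y)$ be the one for stretches that begin and end with an arc of $C$. Removing the cell on the base leaves three stretches of alternating kinds. This gives

$$X=s+X^2(1+W),\qquad W=sy+XW(W+2).\tag{3}$$

Indeed, for the first kind the base is positive, so its cell is never a noose. For the second kind the cell is a noose exactly when both outer stretches are trivial and the middle one is not. The term $sy$ accounts for the case in which all three are trivial.

For the whole polygon, use the node side $i_1^-i_1^+$ as base. It is a witness for its cell, so the maximal sets are counted by the coefficient of $s^{k-1}$ in $X(1+W)^2$. The exponent of $y$ is at most the number of short chords.

(c) *Sets with few short chords.* The series $X$ and $W$ are the increasing limits obtained by iterating (3) from $(0,0)$. At $s=0.224$ and $y=1/14$, the system has the solution $(X,W)=(0.4,\,0.1)$. This solution bounds all iterates, so at this point $X(1+W)^2<1$. The number of maximal sets with fewer than $k/25$ short chords is therefore at most

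$$14^{k/25}\cdot0.224^{-k}<4.97^k .$$

(d) *All sets.* Suppose $X$ converges at $s=\frac15$, $y=1$. Then $W$ converges there too. By (3) we have $X\ge\frac15$ and $W\ge\frac15$, and hence

$$W\ge\tfrac15+\tfrac15\cdot\tfrac15\cdot\tfrac{11}5>\tfrac14 .$$

But then the equation $(1+W)X^2-X+\frac15=0$ has no real root, a contradiction.

So the coefficients $a_j$ of $X(s,1)$ satisfy $\limsup a_j^{1/j}\ge5$. By (3), $a_1=1$ and $a_{i+j}\ge a_ia_j$, so the limit exists by Fekete's lemma. The number of maximal sets is at least $a_{k-1}$, which exceeds $4.99^k$ for large $k$. Together with (c) this proves the theorem. $\square$

We know of no lifted cycle inequality whose rank exceeds $\lfloor k/2\rfloor$. Whether the curtain inequalities attain the largest rank in the family remains open.
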